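# Global approximate controllability of a diffuse interface model of tumor growth by a localized nutrient supply

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the three-dimensional tumor growth model of Hawkins-Daarud et al., in which a Cahn–Hilliard equation for the tumor phase $\varphi$ is coupled to a reaction-diffusion equation for the nutrient $\sigma$ through a proliferation function $P(\varphi)$. The only control is a source in the nutrient equation, unconstrained in size and sign, and supported in an arbitrary nonempty open set. We assume that the potential has quartic growth and that $P$ is sufficiently regular, unimodal, and zero outside $(-1,1)$. For every final time we prove an alternative: either no control has any effect on $\varphi$, or the reachable states $(\varphi,\sigma)$ are dense in the whole state space. The second case occurs whenever $|\varphi(0)|<1$ somewhere, even if the coupling initially vanishes on the control region. For controls distributed over the whole domain, and under much weaker assumptions on the nonlinearities, we show that every continuous $L^2$-valued evolution starting from $\varphi(0)$ can be tracked approximately, provided that $P(\varphi(0))\not\equiv0$.

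**AMS (MOS) subject classification:** 93B05, 35K55, 35B27, 49J20, 92C50.

## 1 Introduction

Let $\Omega\subset\mathbb R^3$ be a smooth bounded domain with outer normal $\mathbf n$, let $T>0$, and put $Q:=\Omega\times(0,T)$. We are concerned with the state system

$$\varphi_t-\Delta\mu=P(\varphi)(\sigma-\mu),\qquad \mu=-\Delta\varphi+F'(\varphi)\quad\text{in }Q,\tag{1.1}$$

$$\sigma_t-\Delta\sigma=-P(\varphi)(\sigma-\mu)+u\quad\text{in }Q,\tag{1.2}$$

$$\partial_{\mathbf n}\varphi=\partial_{\mathbf n}\mu=\partial_{\mathbf n}\sigma=0\ \text{ on }\partial\Omega\times(0,T),\qquad(\varphi,\sigma)(0)=(\varphi_0,\sigma_0),\tag{1.3}$$

and with the following problem.

**(C)** *Given a nonempty open set $\omega\subset\Omega$, determine the pairs $(\varphi_\Omega,\sigma_\Omega)$ that can be approximated by $(\varphi(T),\sigma(T))$ using controls $u$ supported in $\omega$.*

The system goes back to [16]. The values $\varphi=1$ and $\varphi=-1$ stand for tumorous and healthy tissue, $\mu$ is the chemical potential, and $u$ is a nutrient supply or a medication. Typical nonlinearities are $F(s)=\frac14(s^2-1)^2$ and $P(s)=p_0(1-s^2)_+^m$.

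Well-posedness was proved in [12]. Colli, Gilardi, Rocca and Sprekels [6] then asked how well prescribed tumor distributions can be realized through $u$. They obtained minimizers and first-order conditions for

$$\mathcal J(\varphi,u)=\frac{\beta_Q}2\int_Q|\varphi-\varphi_Q|^2+\frac{\beta_\Omega}2\int_\Omega|\varphi(T)-\varphi_\Omega|^2+\frac{\beta_u}2\int_Q|u|^2\tag{1.4}$$

under box constraints. Free treatment times were considered in [3] and, for a related model, in [13]. In [3] it is also proposed to choose a Lyapunov stable state as the target. These results do not say whether any control brings the tumor near the target. The sliding mode result of [5] does reach a target, but it concerns a viscous model with a feedback acting in the chemical potential on all of $\Omega$.

For the Cahn–Hilliard equation with a direct source, Díaz and Ramos [9] treated asymptotically linear nonlinearities, and Guzmán [15] proved a local result in one dimension. The closest global result that we know of is due to Hernández-Santamaría, Majumdar and de Teresa [17]. It holds on the torus, and its global step uses Fourier modes acting on the whole torus. Indirect control of a fourth-order equation through a heat equation was achieved in [2], locally and in one dimension. For linear parabolic systems with disjoint control and coupling regions we refer to [18]. We know of no earlier controllability result for (1.1)–(1.3).

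We solve (C) when $F$ has quartic growth and $P$ is unimodal, vanishes outside $(-1,1)$, and belongs to $C^{1,1}(\mathbb R)\cap C^3([-1,1])$. This includes the above examples with $m=2$ or $m\ge3$. Theorem 6.2 states that, for all $\omega$ and $T$:

- if $P(\varphi)$ vanishes identically along the uncontrolled solution, then no control affects $\varphi$;
- otherwise, every state can be approximated at time $T$ in the norm of $H^2(\Omega)\times L^2(\Omega)$.

For $\omega=\Omega$ and $P(\varphi_0)\not\equiv0$, Theorem 6.3 gives approximate tracking of arbitrary evolutions, without growth or shape conditions on $F$ and $P$. In both theorems the controls are large and change sign, and the trajectories may leave the range $[-1,1]$.

The difficulty is that the control reaches $\varphi$ only through the unknown set $\{P(\varphi)>0\}$, which may be far from $\omega$. At the healthy state, the linearized equation for $\varphi$ does not see the control at all. Our proof makes use of this degeneracy, in four steps.

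1. Thin spikes of $\varphi$ keep $P(\varphi)$ positive near finitely many points of $\omega$. They allow $u$ to imitate a source in (1.1).
2. This source moves $\varphi$ out of the support of $P$. The nutrient then solves the heat equation and can be given any profile without disturbing $\varphi$.
3. We choose a large, rapidly oscillating profile. It dies out almost at once, but first it drives a front through a prescribed connected region. Behind the front, $\varphi$ is close to the maximum point of $P$.
4. Finely structured regions, together with the lack of a maximum principle for $\partial_t+\Delta^2$, produce all targets.

Several known ideas enter. Fictitious controls are taken from [14], and the concatenation of instantaneous motions is in the spirit of the Agrachev–Sarychev method used in [17]. Large excursions are typical of Coron's return method [7]; large values were used to accelerate a nonlinear diffusion in [8]. Step 2 relies on a parabolic Runge theorem, cf. [10]. Step 3 is a spatial form of Kapitza's vibrational stabilization, cf. [20]. We treat it with a corrector, as in the homogenization of large reaction terms [1], and with an interface estimate of Modica–Mortola type, cf. [11]. Homogenization alone does not suffice, because the front has to travel an unbounded multiple of its own width before the nutrient decays.

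**Plan of the paper.** Section 2 contains the hypotheses and the well-posedness theory. Section 3 carries out step 1, Section 4 step 2, and Section 5 step 3. Step 4 and the main results are in Section 6.

We write $H=L^2(\Omega)$, $V=H^1(\Omega)$, $W=\{v\in H^2(\Omega):\partial_{\mathbf n}v=0\}$ and $\mathcal X=W\times H$. The norms of $H$ and $L^p$ are $\|\cdot\|$ and $\|\cdot\|_p$, and $\Delta$ carries Neumann conditions. We use the inequalities

$$\|v\|_\infty\le C\|v\|_V^{1/2}\|v\|_W^{1/2}\le C\|v\|^{1/4}\|v\|_W^{3/4},\qquad\|\nabla v\|_4^2\le C\|v\|_\infty\|v\|_W,\tag{1.5}$$

and, for bounded $t>0$,

$$\|e^{t\Delta}v\|\le Ct^{-3/4}\|v\|_1,\qquad\|e^{-t\Delta^2}v\|_\infty\le C\min\{\|v\|_\infty,\ t^{-3/8}\|v\|,\ t^{-7/8}\|v\|_{W'}\}.\tag{1.6}$$

For the bound by $\|v\|_\infty$, see [22].

## 2 General assumptions and preliminary results

We always assume (H1). The other two hypotheses are needed for localized controls.

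**(H1)** $F\in C^4(\mathbb R)$. The function $P\ge0$ is locally Lipschitz on $\mathbb R$ and of class $C^{1,1}_{\rm loc}$ on $\{P>0\}$.

**(H2)** $F''(s)\ge c_0s^2-C_0$ and $|F'''(s)|\le C_0(1+|s|)$, with $c_0,C_0>0$.

**(H3)** $P\in C^{1,1}(\mathbb R)$ vanishes outside $(-1,1)$, and $P|_{[-1,1]}\in C^3([-1,1])$. There is $c\in(-1,1)$ such that $(s-c)P'(s)<0$ for $s\in(-1,1)\setminus\{c\}$.

We introduce an auxiliary control $f$ and consider, with (1.3), the extended system

$$\varphi_t-\Delta\mu=S+f,\qquad\sigma_t-\Delta\sigma=-S+u,\qquad S:=P(\varphi)(\sigma-\mu),\tag{2.1}$$

where $\mu=-\Delta\varphi+F'(\varphi)$. Solutions are understood in the class

$$\varphi\in H^1(0,T;H)\cap L^2(0,T;D(\Delta^2)),\qquad\sigma\in H^1(0,T;V')\cap L^2(0,T;V).\tag{2.2}$$

In particular, $(\varphi,\sigma)\in C^0([0,T];\mathcal X)$.

**Lemma 2.1.** *Let $(\varphi_0,\sigma_0)\in\mathcal X$ and $f,u\in L^2(Q)$.*

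(i) *System (2.1) has a unique maximal solution, which can be continued as long as $\|\varphi\|_\infty$ stays bounded. The data for which it exists on $[0,T]$ form an open set. On this set, the solution depends continuously on the data in $C^0([0,T];\mathcal X)$.*

(ii) *Under (H2), the problem $\varphi_t-\Delta\mu=f$, $\varphi(0)=\varphi_0$ has a global solution. Its norm in (2.2) is bounded in terms of $\|\varphi_0\|_W$ and $\|f\|_{L^2(Q)}$.*

(iii) *Under (H2) and (H3), the solution of (2.1) is global. This remains true if $f$ and $u$ are given by bounded linear feedback laws $H\to H$ applied to $\varphi$.*

**Proof:** (i) The map $(\varphi,\sigma)\mapsto(\Delta F'(\varphi)+S,-S)$ is Lipschitz from bounded subsets of $\mathcal X$ into $H\times H$. By (1.5), it grows linearly when $\|\varphi\|_\infty$ is bounded. The usual contraction argument applies.

(ii) Test by $\mu$. The mean value of $\mu$ is controlled by $1+\|\varphi\|_3^3$, hence by the energy. Together with a test by $\varphi$, this bounds $\varphi$ in $L^\infty(0,T;V)\cap L^2(0,T;W)$. By (1.5), $\|\varphi\|_\infty^4$ is bounded in $L^1(0,T)$, and $\|\Delta F'(\varphi)\|\le C(1+\|\varphi\|_\infty^2)\|\varphi\|_W$. Now test by $\Delta^2\varphi$ and use Gronwall's lemma.

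(iii) By (H3),

$$|S|\le C(1+|\sigma|+|\Delta\varphi|).\tag{2.3}$$

Testing (2.1) by $\varphi$ and $\sigma$ therefore gives

$$\frac d{dt}\big(\|\varphi\|^2+\|\sigma\|^2\big)+\|\Delta\varphi\|^2\le C\big(1+\|\varphi\|^2+\|\sigma\|^2\big)+2\|f\|\|\varphi\|+2\|u\|\|\sigma\|.\tag{2.4}$$

Thus $S+f$ is bounded in $L^2(Q)$, and (ii) applies. ∎

## 3 Elimination of the auxiliary control

Functions defined on $\omega$ are extended by zero.

**Proposition 3.1.** *Assume (H1). Let $\omega$ be connected, and let $P(\varphi_0)\not\equiv0$ in $\omega$. Let $(\bar\varphi,\bar\sigma)$ solve (2.1), (1.3) on $[0,T]$ with $\bar f,\bar u\in L^2(\omega\times(0,T))$. Then for every $\varepsilon>0$ there is $u\in L^2(\omega\times(0,T))$ such that (1.1)–(1.3) has a solution on $[0,T]$ with*

$$\|\varphi-\bar\varphi\|_{C^0([0,T];H)}+\|(\varphi,\sigma)(T)-(\bar\varphi,\bar\sigma)(T)\|_{\mathcal X}<\varepsilon.\tag{3.1}$$

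**Proof:** It suffices to obtain (3.1) for a solution of (2.1) with controls $f\in C_c^\infty(\omega\times(0,T))$ and $\bar u$, such that $P(\varphi)>0$ on $\operatorname{supp}f$. Indeed, $y:=f/P(\varphi)$ then belongs to $H^1(0,T;H)\cap L^2(0,T;W)$ and has the same support as $f$. The pair $(\varphi,\sigma+y)$ solves (1.1)–(1.3) with $u=\bar u+f+y_t-\Delta y$.

*First step: construction of the spikes.* By Lemma 2.1, we may assume that $\bar f\in C_c^\infty(\omega\times(t_1,t_2))$, where $0<t_1<t_2<T$. Choose $s_*\in\varphi_0(\omega)$ and $\eta\in(0,1)$ with $P>0$ on $[s_*-4\eta,s_*+4\eta]$. Put $A:=\|\bar\varphi-s_*\|_{L^\infty(Q)}+\eta$.

Let $\gamma>0$. Since $W\subset C^{0,1/2}(\overline\Omega)$, Riemann sums provide distinct points $x_1,\dots,x_L\in\omega$ and functions $f_j\in C_c^\infty(t_1,t_2)$ with

$$\Big\|\sum_jf_j\delta_{x_j}-\bar f\Big\|_{L^\infty(0,T;W')}\le\gamma.$$

Choose smooth paths $x_j(t)$ in $\omega$, pairwise distinct at each time, with $|\varphi_0(x_j(0))-s_*|<\eta$ and $x_j(t)=x_j$ for $t\ge t_1$. Then choose smooth functions $a_j$, vanishing near $t=0$, such that

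$$|\bar\varphi(x_j(t),t)+a_j(t)-s_*|<\eta\quad\text{on }[0,t_2].\tag{3.2}$$

In particular, $|a_j|\le A$.

Let $\Phi\in C^\infty(\mathbb R^3)$ satisfy $\Phi(y)=1/|y|$ for $|y|\ge1$, and $1\le\Phi\le1+\eta/A$ in the unit ball. Let $\varrho$ be smooth, supported in the unit ball, and of integral one. Let $\vartheta\in C_c^\infty(\Omega;[0,1])$ equal one near the paths. For small $r>0$ and $t\le t_2$, put $y_j:=(x-x_j(t))/r$ and

$$n:=\vartheta\sum_ja_j\Phi(y_j),\qquad f:=\sum_j\big(a_jr^{-4}(\Delta^2\Phi)(y_j)+f_jr^{-3}\varrho(y_j)\big).$$

For $t>t_2$, put $n:=e^{-(t-t_2)\Delta^2}n(t_2)$ and $f:=0$. As $1/|y|$ is harmonic, $f$ is supported in the cores $\{|y_j|\le1,\ t\le t_2\}$.

For fixed $\gamma$ and $t\le t_2$, scaling shows that $\|n\|+\|\Delta n\|_1=O(r)$ and $\|n_t\|=O(r^{1/2})$. The terms of $\Delta^2n$ containing derivatives of $\vartheta$ are $O(r)$. On $(t_2,T)$, $n$ is $O(r)$ in $L^\infty(H)\cap L^2(W)$. Hence $\mathcal R:=f-\bar f-n_t-\Delta^2n$ satisfies

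$$\|\mathcal R\|_{L^\infty(0,T;W')}\le\gamma+o(1)\quad\text{as }r\to0.$$

For small $r$ we have $|n|\le A+2\eta$ up to time $t_2$. By (1.6), $n$ is therefore bounded in $L^\infty(Q)$ independently of $\gamma$ and of small $r$.

*Second step: the error estimate.* Let $(\varphi,\sigma)$ solve (2.1) with controls $f,\bar u$. Put $e:=\varphi-\bar\varphi-n$ and $\varsigma:=\sigma-\bar\sigma$. These functions vanish initially, and

$$e_t+\Delta^2e=\Delta(F'(\varphi)-F'(\bar\varphi))+S-\bar S+\mathcal R,\qquad\varsigma_t-\Delta\varsigma=\bar S-S.\tag{3.3}$$

We work on the maximal interval on which $\|e\|_\infty\le1$. There, with constants independent of $\gamma$ and $r$,

$$\|\Delta(F'(\varphi)-F'(\bar\varphi))\|_{W'}\le C(\|e\|+\|n\|).$$

Write $S-\bar S=S_1+S_2$ with $S_2:=\mathbf 1_{\{t<t_2\}}P(\varphi)\Delta n$. Then $S_2\to0$ in $L^\infty(L^1)\subset L^\infty(W')$. Since $\bar\sigma-\bar\mu\in L^\infty(0,T;H)$,

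$$\|S_1\|\le C(\|e\|_W+\|\varsigma\|)+C\|n(1+|\bar\sigma-\bar\mu|)\|+C\mathbf 1_{\{t>t_2\}}\|\Delta n\|.$$

The last two terms tend to zero in $L^2(0,T)$.

By (1.6), the solution of $w_t-\Delta w=S_2$, $w(0)=0$ tends to zero in $L^\infty(H)$. Test the equations for $e$ and $\varsigma+w$ by these functions. Gronwall's lemma gives

$$\|e\|_{L^\infty(H)\cap L^2(W)}+\|\varsigma\|_{L^\infty(H)}\le C\gamma+o(1).\tag{3.4}$$

The right-hand side of the first equation in (3.3) thus obeys the same bound in $L^\infty(W')+L^2(H)$. By (1.6) and Duhamel's formula, $\sup_t\|e\|_\infty\le C\gamma+o(1)$.

*Conclusion of the proof.* Take first $\gamma$ and then $r$ small. The solution exists on $[0,T]$, and $|e|\le\eta$. By (3.2), $|\varphi-s_*|<4\eta$ on the cores.

Let $\gamma,r\to0$ along a suitable sequence. Then $\varphi\to\bar\varphi$ in $C^0([0,T];H)$. By (3.4), a subsequence of the states converges in $\mathcal X$ at some time in $(t_2,T)$. From that time on, the controls coincide with $(\bar f,\bar u)$, so the states converge at time $T$.

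Finally, cut $f$ off smoothly in a very short interval before $t_2$. By Lemma 2.1, this preserves (3.1) and the positivity of $P(\varphi)$ on the cores. ∎

The hypothesis on $\varphi_0$ in Proposition 3.1 can be arranged by a preliminary control.

**Lemma 3.2.** *Assume (H1)–(H3). Let $\omega$ be a ball, and let $|\varphi_0|<1$ somewhere in $\Omega$. Then there are $u\in L^2(\omega\times(0,T))$ and $t_1\in[0,T)$ such that the solution of (1.1)–(1.3) satisfies $P(\varphi(t_1))\not\equiv0$ in $\omega$.*

**Proof:** Suppose not. By continuity, either $\varphi\le-1$ in $\omega\times[0,T)$ for all controls, or $\varphi\ge1$ there for all controls. The two cases are symmetric, and we consider the first.

Take $u=K\mathbf 1_\omega$ with $K>0$. Let $h$ solve $h_t-\Delta h=\mathbf 1_\omega$, $h(0)=0$, so that $h>0$ in $Q$. With $I(t):=\int_0^t\|S\|_1$, we have $\|\sigma-Kh\|_1\le\|\sigma_0\|_1+I$. Hence

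$$S=KhP(\varphi)+S',\qquad\|S'\|_1\le C(1+I+\|\Delta\varphi\|).$$

Since $|S|\le S+2|S'|$, integration of (1.1) yields

$$I(t)\le\int_\Omega(\varphi(t)-\varphi_0)+C\int_0^t(1+I+\|\Delta\varphi\|).$$

Since $|S\varphi|\le|S|$, testing by $\varphi$ yields

$$\|\varphi(t)\|^2+\int_0^t\|\Delta\varphi\|^2\le\|\varphi_0\|^2+2I(t)+C\int_0^t\|\varphi\|^2.$$

Add three times the first inequality to the second, and use Young's inequality and Gronwall's lemma. We find that $I(T)$ and the norm of $\varphi$ in $L^\infty(H)\cap L^2(W)$ are bounded independently of $K$. Consequently,

$$\int_QhP(\varphi)\le\frac CK,\qquad\|S'\|_{L^2(L^1)}+\|\mu\|_{L^2(L^1)}\le C.$$

Moreover, $\varphi_t$ is bounded in $L^1(0,T;D(\Delta^2)')$. By the Aubin–Lions–Simon lemma [21, Cor. 4], a subsequence converges in $L^2(Q)$, as $K\to\infty$, to some $\varphi_\infty\in L^2(0,T;W)$ with $P(\varphi_\infty)=0$. For almost every $t$, the continuous function $\varphi_\infty(t)$ omits $(-1,1)$ and is at most $-1$ in $\omega$. Therefore $\varphi_\infty\le-1$ in $Q$.

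Now take $\zeta\in C_c^\infty(\{\varphi_0>-1\})$ with $\zeta\ge0$ and $\zeta\not\equiv0$. Since $S\ge S'$, we have, uniformly in $K$,

$$\int_\Omega(\varphi(t)+1)\zeta\ge\int_\Omega(\varphi_0+1)\zeta-C\sqrt t.$$

For small $t$ this contradicts $\varphi_\infty\le-1$. ∎

## 4 Attainable sets of the extended system

From here through Proposition 6.1, we assume (H1)–(H3) and **replace $\varphi$ by $\varphi-c$**. Then (H2) holds with other constants, $P$ is supported in $[s_-,s_+]\subset(-2,2)$, and $sP'(s)<0$ on $(s_-,s_+)\setminus\{0\}$.

For $z\in\mathcal X$ and $\tau\ge0$, let $\mathcal A_\tau(z)$ be the set of all $z'\in\mathcal X$ with the following property. For each $\varepsilon>0$, some solution of (2.1) starting from $z$, with $L^2$ controls $f,u$ supported in $\omega$, is $\varepsilon$-close to $z'$ in $\mathcal X$ at some time $t\le\tau+\varepsilon$. Clearly $\mathcal A_0(z)=\bigcap_{\tau>0}\mathcal A_\tau(z)$. By continuous dependence,

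$$z'\in\mathcal A_\tau(z)\ \Longrightarrow\ \mathcal A_{\tau'}(z')\subset\mathcal A_{\tau+\tau'}(z).\tag{4.1}$$

**Lemma 4.1.** *Let $(\varphi_n^0,\sigma_n^0)\in\mathcal A_\tau(z)$ and $(\varphi_*,\sigma_*)\in\mathcal X$. Suppose that $\varphi_n^0\rightharpoonup\varphi_*$ in $H$ and $e^{t\Delta}(\sigma_n^0-\sigma_*)\to0$ in $L^1(\Omega\times(0,1))$. Then $(\varphi_*,\sigma_*)\in\mathcal A_\tau(z)$.*

**Proof:** Take $T=1$, and let $(\varphi_n,\sigma_n)$ be the uncontrolled solutions with these initial data. Split $\sigma_n=\sigma_n'+\sigma_n''$, where

$$(\partial_t-\Delta+P(\varphi_n))\sigma_n'=0,\qquad\sigma_n'(0)=\sigma_n^0-\sigma_*,$$

$$(\partial_t-\Delta+P(\varphi_n))\sigma_n''=P(\varphi_n)\mu_n,\qquad\sigma_n''(0)=\sigma_*.$$

The $L^1$ estimate for $\sigma_n'-e^{t\Delta}\sigma_n'(0)$ shows that $\sigma_n'\to0$ in $L^1(Q)$. Since $|\sigma_n'(t)|\le e^{(t-s)\Delta}|\sigma_n'(s)|$, also $\sigma_n'\to0$ in $L^\infty(s,1;H)$ for each $s>0$.

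Test by $\varphi_n$ and $\sigma_n''$ as in (2.4), using $|P(\varphi_n)\varphi_n\sigma_n'|\le C|\sigma_n'|$. This bounds $\varphi_n$ in $L^\infty(H)\cap L^2(W)\subset L^4(Q)$, and $\sigma_n''$ in $L^\infty(H)$. It follows that

$$\|\sigma_n''(t)-e^{t\Delta}\sigma_*\|\le C\sqrt t.\tag{4.2}$$

Along a subsequence, $S_n$ converges weakly in $L^1(Q)$ to some $S\in L^2(Q)$, and $\varphi_n\to\varphi$ in $L^2(Q)$. The limit is a weak solution of $\varphi_t-\Delta\mu=S$, $\varphi(0)=\varphi_*$, with $\varphi\in L^4(Q)$ and $\mu\in L^{4/3}(Q)$.

Such solutions are unique. Indeed, the difference $e$ of two of them has mean zero, and testing by $(-\Delta)^{-1}e$ gives

$$\tfrac12\tfrac d{dt}\|(-\Delta)^{-1/2}e\|^2+\|\nabla e\|^2\le C_0\|e\|^2\le\|\nabla e\|^2+C\|(-\Delta)^{-1/2}e\|^2.$$

By Lemma 2.1(ii), we therefore have $\varphi(t)\to\varphi_*$ in $W$ as $t\to0$.

Apply Lemma 2.1(ii) to $\varphi_n$, starting at a time in $(s/2,s)$ at which $\|\varphi_n\|_W\le C_s$. This bounds $\varphi_n$ in $L^2(s,1;H^4(\Omega))$. Hence, for a subsequence, $\varphi_n(t)\to\varphi(t)$ in $W$ for almost every $t$. Choose such a $t$ small and then $n$ large, and use (4.1) and (4.2). ∎

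**Lemma 4.2.** *For all $z\in\mathcal X$ and $\tau_0,M_0>0$, the set $\mathcal A_{\tau_0}(z)$ contains a state with $\varphi\le-M_0$ in $\Omega$.*

**Proof:** Let $3\tau\le\min\{\tau_0,1\}$ and $M\ge1$. Take $u=0$ and $f=-\frac{M|\Omega|}{\tau|\omega|}\mathbf 1_{\omega\times(0,\tau)}$. By (2.3) and (2.4), both $\sup_{t\le3\tau}\|\varphi\|$ and $\|S\|_{L^2(0,3\tau;H)}$ are at most $CM$, with $C$ independent of $\tau$ and $M$. Thus the mean value $m$ of $\varphi$ satisfies $m\le C-M+C\sqrt\tau M$ on $[\tau,3\tau]$. Fix $\tau$ so small that $m\le-M/2$ there for large $M$.

We claim that $|m|\,\|\varphi-m\|\le C\|\varphi\nabla\varphi\|$. Let $\alpha|\alpha|$ be the mean value of $\varphi|\varphi|$. Since $\big|\varphi|\varphi|-\alpha|\alpha|\big|\ge\frac12(|\varphi|+|\alpha|)|\varphi-\alpha|$, Poincaré's inequality gives

$$|\alpha|\,\|\varphi-\alpha\|+\|\varphi-\alpha\|^2\le C\|\varphi\nabla\varphi\|.$$

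The claim follows from $|m|\le|\alpha|+C\|\varphi-\alpha\|$ and $\|\varphi-m\|\le\|\varphi-\alpha\|$.

Test by $\varphi-m$ and put $y:=\|\varphi-m\|^2$. For large $M$ we obtain, with some $c_1>0$,

$$y'+\|\Delta\varphi\|^2+c_1M^2y\le CM^{-2}\|S\|^2\quad\text{on }(\tau,3\tau).$$

Hence $y(2\tau)$ and $\int_{2\tau}^{3\tau}\|\Delta\varphi\|^2$ are bounded independently of $M$. At some time in $(2\tau,3\tau)$, we thus have $\varphi\le-M/2+C$. ∎

**Lemma 4.3.** *Let $(\varphi_0,\sigma_0)\in\mathcal X$. Let $D\subset\Omega$ be open and connected, with $D\cap\omega\ne\emptyset$ and $|\varphi_0|\ge3$ in $D$. Then $(\varphi_0,\sigma_0+h)\in\mathcal A_0(\varphi_0,\sigma_0)$ for every $h\in H$ vanishing outside $D$.*

**Proof:** Let $(\bar\varphi,\bar\sigma)$ be the uncontrolled solution. Take $\tau>0$ so small that $|\bar\varphi|\ge5/2$ in $D\times[0,\tau]$. We claim that there are $u_n\in L^2((D\cap\omega)\times(0,\tau))$ for which the solutions of $\partial_ty_n-\Delta y_n=u_n$, $y_n(0)=0$ satisfy

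$$y_n\to0\ \text{ in }L^2((\Omega\setminus D)\times(0,\tau)),\qquad y_n(\tau)\to h\ \text{ in }H.$$

Suppose that $(q_1,q_2)$ annihilates all pairs $(y|_{\Omega\setminus D},y(\tau))$ generated by such controls. The solution of $-p_t-\Delta p=q_1\mathbf 1_{\Omega\setminus D}$, $p(\tau)=q_2$ then vanishes in $(D\cap\omega)\times(0,\tau)$. It is analytic in $x$ on $D\times(0,\tau)$, so it vanishes there. Thus $q_2=0$ in $D$, and $(q_1,q_2)$ annihilates $(0,h)$. The Hahn–Banach theorem proves the claim.

Let $(\varphi_n,\sigma_n)$ solve the uncontrolled system with $S$ replaced by $P(\varphi)(\sigma+\mathbf 1_{\Omega\setminus D}y_n-\mu)$. As in Lemma 2.1(i), it converges to $(\bar\varphi,\bar\sigma)$ in $C^0([0,\tau];\mathcal X)$. For large $n$, we have $P(\varphi_n)=0$ in $D\times[0,\tau]$. Hence $(\varphi_n,\sigma_n+y_n)$ solves (2.1) with $f=0$ and $u=u_n$. Let $n\to\infty$ and then $\tau\to0$. ∎

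## 5 The response to an oscillating nutrient

Let $U\Subset\Omega$ be a smooth connected open set containing a ball $B\subset\omega$. Let $\chi\in C_c^\infty(\Omega)$ equal one near $\overline U$. For large $k$, define

$$g:=k^{-3/5}e^{-k^2t}\operatorname{Re}\Big(e^{ikx_1}\sum_{j=0}^5\frac{t^j}{j!}(\Delta+2ik\partial_1)^j\chi\Big),\qquad\Sigma:=-k^2\Delta g,\qquad\tau_k:=\frac{8\log k}{k^2}.$$

Both $g$ and $\Sigma$ are supported in $\operatorname{supp}\chi$. Near $\overline U$, we have $g=k^{-3/5}e^{-k^2t}\cos kx_1$.

**Proposition 5.1.** *Let $\varphi_0\in W$ and $w_0\in H$. Let $(\varphi,\sigma)$ solve (2.1) with*

$$\varphi(0)=\varphi_0,\qquad\sigma(0)=w_0-\varphi_0+\Sigma(0),\qquad f=-u=-k^{5/2}\mathbf 1_B\varphi.$$

*Then, as $k\to\infty$:*

(i) $\limsup\|\varphi(\tau_k)\|\le\|\varphi_0\|$;

(ii) $\varphi(\tau_k)\to0$ *in* $L^1(U)$, *and* $\varphi(\tau_k)\rightharpoonup\varphi_0$ *in* $L^2(\Omega\setminus\operatorname{supp}\chi)$;

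(iii) $e^{t\Delta}(\varphi(\tau_k)+\sigma(\tau_k)-w_0)\to0$ *in* $L^1(\Omega\times(0,1))$.

Formally, $\varphi$ responds to $\Sigma\approx k^4g$ with the oscillation $gP(\varphi)$. This produces the mean source $k^4g^2P(\varphi)P'(\varphi)$, which points towards zero. The proof extracts this term from a corrected $L^2$ identity.

**Proof:** All constants are independent of $k$. Put

$$a(t):=k^{-3/5}e^{-k^2t/2},\qquad N:=ka,\qquad\Lambda:=k^{5/2}a.$$

Then

$$N^4+a^2k^3\le2\Lambda,\qquad\int_0^\infty\Lambda\,dt=2k^{-1/10}.\tag{5.1}$$

Powers of $k^2t$ are absorbed by $e^{-k^2t/2}$, and the sum defining $g$ telescopes under $\partial_t-\Delta$. Direct differentiation therefore gives

$$\begin{gathered}|\nabla^jg|\le C_jak^j,\qquad|g_t|\le Cak^2,\qquad|\partial_2g|+|\partial_3g|\le Ca,\\|\Delta g+k^2g|+|\partial_1^2g+k^2g|\le CN,\qquad|\Sigma_t-\Delta\Sigma|\le Ca.\end{gathered}\tag{5.2}$$

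We omit the argument $\varphi$ in nonlinear functions, and set

$$\varsigma:=\sigma-\Sigma,\qquad Y:=\Delta\varphi+k^2gP,\qquad\xi:=\nabla\varphi-P\nabla g.$$

We use a weight $\zeta$ and a number $\kappa\ge1$. Either $\zeta\equiv1$ and $\kappa=1$, or $\zeta\in C_c^\infty(\Omega;[0,1])$ with $|\nabla\zeta|\le\kappa$ and $|\nabla^2\zeta|\le\kappa^2$. Constants do not depend on $\zeta$ or $\kappa$. Finally, put $m:=\kappa+N$ and $G:=m+\|\nabla\varphi\|$, so that $1\le m\le G$.

*First estimate.* Let $\Pi(s):=sP(s)$. By (5.2),

$$\|\nabla\varphi\|^2=-\int\varphi Y+k^2\int g\Pi=-\int\varphi Y+\int\nabla g\cdot\nabla\Pi+O(N).$$

Moreover,

$$\operatorname{div}\xi=Y-P(\Delta g+k^2g)-P'\nabla\varphi\cdot\nabla g,\qquad\operatorname{curl}\xi=-P'\nabla\varphi\times\nabla g,$$

and $\xi\cdot\mathbf n=0$ on $\partial\Omega$. Using Gaffney's inequality $\|\nabla\xi\|\le C(\|\operatorname{div}\xi\|+\|\operatorname{curl}\xi\|+\|\xi\|)$, we obtain

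$$G^2\le C(m^2+\|\varphi\|\|Y\|),\qquad\|\xi\|\le CG,\qquad\|\nabla\xi\|\le C(\|Y\|+mG).\tag{5.3}$$

Call a term *negligible* if, for every $\eta>0$, its modulus is at most

$$\eta\|Y\|^2+C_\eta(\kappa^4+\Lambda)(1+\|\varphi\|^2).$$

By (5.1), (5.3) and Young's inequality, the following terms are negligible:

$$m^2G^2,\qquad mG\|Y\|,\qquad mG\|\nabla\xi\|,\qquad\kappa^2\|\varphi\|\|Y\|,\qquad a^2k^3.\tag{5.4}$$

We also need a cubic bound. Let $b\ge0$ be bounded and integrable on $\mathbb R$, and put $\hat b(s):=\int_0^sb$. We have

$$\int b(\varphi)\nabla\varphi\cdot\xi|\xi|=-\int\hat b(\varphi)\operatorname{div}(|\xi|\xi),\qquad|\xi|^3=(\nabla\varphi-P\nabla g)\cdot\xi|\xi|.$$

Therefore

$$\int b(\varphi)|\xi|^3\le C\|b\|_{L^1(\mathbb R)}G\|\nabla\xi\|+C\|Pb\|_{L^\infty(\mathbb R)}NG^2.\tag{5.5}$$

*Second estimate.* We show that

$$k^2\int\zeta g\Pi''|\nabla\varphi|^2\quad\text{and}\quad k^2\int g\varphi P'\nabla\zeta\cdot\nabla\varphi\quad\text{are negligible.}\tag{5.6}$$

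Insert $\nabla\varphi=\xi+P\nabla g$. This produces five integrals.

The function $\Pi''$ may jump at $s_\pm$. Approximate it by $\Gamma_n(s):=\Pi''(s)\min\{1,n\operatorname{dist}(s,\{s_-,s_+\})\}$. The norms $\|\Gamma_n\|_\infty$, $\|\Gamma_n'\|_{L^1}$ and $\|P\Gamma_n'\|_\infty$ are bounded uniformly in $n$. From $k^2g=-\Delta g+O(N)$ and (5.5) with $b=|\Gamma_n'|$, we get

$$k^2\int\zeta g\Gamma_n|\xi|^2=\int\nabla g\cdot\nabla(\zeta\Gamma_n|\xi|^2)+O(NG^2)=O(m^2G^2+mG\|\nabla\xi\|).$$

Since $\xi=0$ almost everywhere on $\{\varphi=s_\pm\}$, the bound passes to $\Pi''$.

In the other four integrals, the coefficients $\Pi''P$, $\Pi''P^2$, $sP'$ and $sPP'$ are bounded and Lipschitz. By (5.2), $k^2g|\nabla g|^2=-\frac13\partial_1\big((\partial_1g)^3\big)+O(N^3)$. One integration by parts in each integral gives

$$\begin{aligned}k^2\int\zeta\Pi''P\,\nabla(g^2)\cdot\xi&=O\big(N^2(G^2+\|\nabla\xi\|)\big),\\k^2\int\zeta\Pi''P^2g|\nabla g|^2&=O(N^3G),\\k^2\int g\varphi P'\nabla\zeta\cdot\xi&=O\big(N\kappa(G^2+\|\nabla\xi\|)\big),\\k^2\int\varphi PP'\,\nabla(g^2)\cdot\nabla\zeta&=O(N^2\kappa G).\end{aligned}$$

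In view of (5.4), this proves (5.6).

*Third estimate: the corrected identity.* Fix an even function $j\in C_c^\infty(\mathbb R^3)$ with $\int j=\int j\cos x_1=1$. Let $J$ be convolution with $k^3j(k\,\cdot)$, and put $K:=(1+k^{-2}\Delta)J$. These operators are only used within distance $O(1/k)$ of $\operatorname{supp}\chi$. By the choice of $j$ and by (5.2),

$$|Jg-g|+|Kg|\le Ca/k.\tag{5.7}$$

Let $\rho(s):=sP'(s)-P(s)$. This function is Lipschitz and compactly supported, so it has a bounded primitive $R$. Define

$$\mathcal L:=\int\zeta\Big(\frac{\varphi^2}2+gR(J\varphi)\Big),\qquad h:=\zeta\rho(J\varphi),\qquad v:=J(gh).$$

Then $|v|\le Ca$, $|\nabla v|\le CN$, and

$$\mathcal L=\frac12\int\zeta\varphi^2+O(a),\qquad\mathcal L'=\int\varphi_t(\zeta\varphi+v)+O(ak^2).$$

We insert

$$\varphi_t=(-\Delta^2\varphi+P\Sigma)+\Delta F'(\varphi)+P(\varsigma-\mu)+f.$$

Consider the first bracket, tested by $\zeta\varphi$. Observe that

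$$\Delta\varphi\,(\Delta\varphi+k^2g\Pi')=(Y-k^2gP)(Y+k^2g\varphi P')=Y^2+k^2g\rho Y+k^4g^2|\varphi PP'|.$$

Consequently,

$$\begin{aligned}I_1&:=-\int\Delta\varphi\,\Delta(\zeta\varphi)-k^2\int g\Delta(\zeta\Pi)\\&=-\int\zeta\big(Y^2+k^2g\rho Y+k^4g^2|\varphi PP'|\big)\\&\quad-k^2\int\zeta g\Pi''|\nabla\varphi|^2-2k^2\int g\varphi P'\nabla\zeta\cdot\nabla\varphi-\int Y(2\nabla\zeta\cdot\nabla\varphi+\varphi\Delta\zeta).\end{aligned}$$

The last line is negligible by (5.4) and (5.6).

Testing the same bracket by $v$ gives

$$I_2:=-\int\Delta\varphi\,\Delta v+\int P\Sigma v=-\int Y\Delta v+k^4\int gP\,K(gh)+O(a^2k^3).$$

Translations of length $O(1/k)$ change $h$ and $P$ by $O(G/k)$ in $L^2$. Denote the even kernel of $K$ by the same letter. Symmetrization yields

$$\int gP\,K(gh)=\int Ph\,gKg-\frac12\iint K(x-y)g(x)g(y)\big(P(x)-P(y)\big)\big(h(x)-h(y)\big)\,dx\,dy.$$

Hence $k^4\int gP\,K(gh)=O(a^2k^3+N^2G^2)$, which is negligible.

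By the same translation bound and (5.7), both $K(gh)$ and $v-\zeta g\rho(\varphi)$ are $O(aG/k)$ in $H$. Since $-\Delta v=k^2v-k^2K(gh)$,

$$-\int Y\Delta v=k^2\int\zeta g\rho Y+O(NG\|Y\|).$$

This cancels the indefinite term in $I_1$.

Next, $\int\Delta F'(\varphi)(\zeta\varphi+v)=-\int F''\nabla\varphi\cdot\nabla(\zeta\varphi+v)$. By (H2), this is at most

$$-c_0\int\zeta\varphi^2|\nabla\varphi|^2+CG^2+C\|\varphi\nabla\varphi\|\Big(N\|\varphi\|+\|\nabla\zeta\|_\infty(1+\|\varphi\|_4^2)\Big).$$

The term $P(\varsigma-\mu)$ contributes at most $C(1+\|\varsigma\|+\|Y\|+ak^2)$. The term $f$ contributes at most $-k^{5/2}\int_B\zeta\varphi^2+C\Lambda\|\varphi\|$.

Introduce the dissipation

$$\mathcal D:=Y^2+c_0\varphi^2|\nabla\varphi|^2+k^4g^2|\varphi PP'|+k^{5/2}\mathbf 1_B\varphi^2.$$

We have shown that, for every $\eta>0$,

$$\begin{aligned}\mathcal L'+\int\zeta\mathcal D\le{}&\eta\big(\|Y\|^2+\|\varphi\nabla\varphi\|^2\big)+C_\eta(\kappa^4+\Lambda)(1+\|\varphi\|^2)\\&+C_\eta\|\nabla\zeta\|_\infty^2\|\varphi\|_4^4+C\|\varsigma\|.\end{aligned}\tag{5.8}$$

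*Fourth estimate.* Let $Z:=\sup_{t\le\tau_k}\big(\|\varphi(t)\|^2+\int_0^t\!\int\mathcal D\big)$. The function $\varsigma$ satisfies $\varsigma(0)=w_0-\varphi_0$ and

$$\varsigma_t-\Delta\varsigma+P\varsigma=P\mu-P\Sigma+u-(\Sigma_t-\Delta\Sigma).$$

Thus, on $[0,\tau_k]$,

$$\|\varsigma\|\le C+C\int_0^{\tau_k}\big(1+\|Y\|+ak^4+k^{5/2}\|\varphi\|\big)\le Ck^{7/5}(1+Z^{1/2}).$$

Integrate (5.8) with $\zeta\equiv1$ and $\eta=\frac12\min\{1,c_0\}$. We obtain $Z\le\|\varphi_0\|^2+o(1)(1+Z)$. This proves (i) and the bound $Z\le C$.

Nash's inequality $\|\psi\|\le C\|\psi\|_1^{2/5}\|\psi\|_V^{3/5}$, applied to $\psi=\varphi^2$, now gives

$$\int_0^{\tau_k}\|\varphi\|_4^4\le C\int_0^{\tau_k}(1+\|\varphi\nabla\varphi\|)^{6/5}\le C\tau_k^{2/5}.\tag{5.9}$$

*Fifth estimate: the front crosses $U$.* Choose $t_k\in(0,k^{-2})$ at which $\int\mathcal D\le Ck^2$. In this step all functions are evaluated at $t_k$. By (5.3) with $\kappa=1$,

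$$G\le Ck^{1/2},\qquad\|\nabla\xi\|\le Ck,\qquad\int_B\varphi^2\le Ck^{-1/2}.\tag{5.10}$$

Fix $\delta$ with $0<2\delta<\min|s_\pm|$, and put $E:=\{x\in U:\delta/2<|\varphi|<\delta\}$. Let $\beta$ be a Lipschitz function equal to one for $\delta/2\le|s|\le\delta$ and supported in $\{\delta/4\le|s|\le2\delta\}$. By (H3), $\beta^2\le C_\delta|sPP'|$.

On a cube of side $2\pi/k$, Poincaré's inequality gives

$$\int\psi^2\le C\int\psi^2\cos^2kx_1+Ck^{-2}\int|\nabla\psi|^2.$$

Apply this to $\psi=\beta(\varphi)$ on the cubes of a grid that meet $U$. As $k^4g^2\ge e^{-2}k^{14/5}\cos^2kx_1$ on these cubes,

$$|E|\le C_\delta(k^{2-14/5}+k^{-1})\le C_\delta k^{-4/5}.$$

By (5.5) and (5.10), $\int_E|\xi|^3\le Ck^{3/2}$. Hölder's inequality yields

$$\int_E|\nabla\varphi|\le C|E|^{2/3}k^{1/2}+CN|E|\le C_\delta k^{-1/30}.$$

Put $\Theta:=\min\{1,(2|\varphi|/\delta-1)_+\}$. We have just proved that $\nabla\Theta\to0$ in $L^1(U)$. By (5.10), $\Theta\to0$ in $L^1(B)$. Since $U$ is connected, there are positive numbers $\theta_k\to0$ with

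$$\int_U(\Theta+|\nabla\Theta|)\le\theta_k^2.$$

*Sixth estimate: persistence until $\tau_k$.* Consider a grid of cubes of side $k^{-1/3}$. Call a cube $\mathsf C\subset U$ *good* if, at time $t_k$,

$$\int_{\mathsf C}(\Theta+|\nabla\Theta|)\le\theta_k|\mathsf C|=\theta_k/k.$$

The other cubes contained in $U$ have total volume at most $\theta_k$.

In a good cube, the set $\{|\varphi|\ge\delta\}$ occupies at most half of the volume. The Sobolev–Poincaré inequality in $W^{1,1}$ gives $|\mathsf C\cap\{|\varphi|\ge\delta\}|^{2/3}\le C\theta_k/k$. Hence

$$\int_{\mathsf C}(|\varphi|-\delta)_+^2\le\frac{C\theta_k}k\big\|(|\varphi|-\delta)_+\big\|_{L^6(\mathsf C)}^2\le\frac{C\theta_k}k\int_{\mathsf C}|\nabla\varphi|^2.$$

Choose $\zeta$ supported in the union of the good cubes, and equal to one on each good cube all of whose neighbors are good. This is possible with $\kappa=Ck^{1/3}$. Then $|U\setminus\{\zeta=1\}|\to0$. By (5.10),

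$$\int\zeta\varphi(t_k)^2\le2\delta^2|\Omega|+C\theta_k.$$

Integrate (5.8) over $(t_k,\tau_k)$, using (5.9) and $Z\le C$. Both $\kappa^4\tau_k$ and $\kappa^2\tau_k^{2/5}$ tend to zero. Letting $k\to\infty$ and then $\eta\to0$, we find

$$\limsup_{k\to\infty}\int\zeta\varphi(\tau_k)^2\le2\delta^2|\Omega|.$$

Since $\delta$ is arbitrary, this and (i) give the first part of (ii).

*Conclusion of the proof.* We have $|\mu|+|\varphi|\le|Y|+C(1+ak^2+|\varphi|^3)$ and $\int_0^\infty(ak^2)^{4/3}dt\le Ck^{-2/15}$. By (5.9), $\mu$ and $\varphi$ tend to zero in the norm of $L^{4/3}(\Omega\times(0,\tau_k))$. Also $\int_0^{\tau_k}\|\varsigma\|\to0$. Testing the equation for $\varphi$ by a function in $C_c^\infty(\Omega\setminus\operatorname{supp}\chi)$ gives the second part of (ii).

Since $f+u=0$, the function $w:=\varphi+\varsigma$ solves

$$w_t-\Delta w=\Delta(\mu-\varphi)-(\Sigma_t-\Delta\Sigma),\qquad w(0)=w_0.$$

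Let $y$ solve $y_t-\Delta y=\mathbf 1_{\{t<\tau_k\}}(\mu-\varphi)$, $y(0)=0$. Maximal regularity [19] bounds $\Delta y$ by the right-hand side in $L^{4/3}(\Omega\times(0,2))$. Thus $\Delta y\to0$ in this space. Moreover,

$$e^{t\Delta}w(\tau_k)=e^{(t+\tau_k)\Delta}w_0+\Delta y(t+\tau_k)+o(1)\quad\text{in }L^\infty(0,1;H).$$

As $|\Sigma(\tau_k)|\le Ck^{-3/5}$, assertion (iii) follows. ∎

**Corollary 5.2.** *Let $(\varphi_0,\sigma_0)$ and $D$ be as in Lemma 4.3. Let $\theta:\Omega\to[0,1]$ be measurable, with $\theta=1$ outside $D$ and $\theta\varphi_0\in W$. Then $(\theta\varphi_0,\sigma_0)\in\mathcal A_0(\varphi_0,\sigma_0)$.*

**Proof:** There are smooth connected open sets $U_n\Subset D$, each meeting $\omega$, with $\mathbf 1_{U_n}\to1-\theta$ weakly star in $L^\infty(\Omega)$. To construct them, place a subcube of the appropriate volume in each cell of a fine grid in $D$. Join these subcubes and a point of $D\cap\omega$ by arcs in $D$, and take a thin smooth neighborhood. Choose $\chi_n\in C_c^\infty(D)$, equal to one near $\overline{U_n}$, with $|\operatorname{supp}\chi_n\setminus U_n|\to0$.

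Apply Proposition 5.1 with $U_n$, $\chi_n$ and $w_0:=\theta\varphi_0+\sigma_0$. The initial nutrient differs from $\sigma_0$ only in $D$. By Lemma 4.3 and (4.1), the state at time $\tau_k$ belongs to $\mathcal A_{\tau_k}(\varphi_0,\sigma_0)$.

If $k=k(n)$ grows fast enough, these states $(\varphi_n,\sigma_n)$ satisfy

$$\varphi_n\rightharpoonup\theta\varphi_0\ \text{ in }H,\qquad e^{t\Delta}(\varphi_n+\sigma_n-w_0)\to0\ \text{ in }L^1(\Omega\times(0,1)).$$

By compactness of the heat semigroup, $e^{t\Delta}(\sigma_n-\sigma_0)\to0$ in the same space. Lemma 4.1 applies for every $\tau>0$. ∎

## 6 The control problem

**The extended system.** Corollary 5.2 does not change the sign of $\varphi$. We therefore create a fine pattern of both signs, each part of which is connected to $\omega$.

**Proposition 6.1.** *$\mathcal A_0(z)=\mathcal X$ for every $z\in\mathcal X$.*

**Proof:** Fix a target $(\varphi_\Omega,\sigma_\Omega)\in\mathcal X$.

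*First step: nonpositive states.* Let $\varphi_1\in W$ with $\varphi_1\le0$. Apply Lemma 4.2 with $M_0=3+\|\varphi_1\|_\infty$. Then apply Lemma 4.3 and Corollary 5.2 with $D=\Omega$. This gives

$$(\varphi_1,\sigma_\Omega)\in\mathcal A_0(z).\tag{6.1}$$

*Second step: a pattern with both signs.* Let $q(y):=\cos y_1+\cos y_2+\cos y_3$. On $\{q=0\}$ we have $\Delta^2(q^4)=24|\nabla q|^4>0$. Therefore, for some small $s_0>0$, the trigonometric polynomial

$$e^{s_0\Delta^2}(q^4)=q^4+s_0\Delta^2(q^4)+O(s_0^2)$$

is bounded below by $b^4$, with some $b\in(0,1)$. Put

$$\Psi(y,s):=b^4-e^{(s_0-s)\Delta^2}(q^4)=\sum_\nu\Psi_\nu(s)e^{i\nu\cdot y},$$

where the sum is finite. Then $\Psi_s+\Delta^2\Psi=0$, $\Psi(\cdot,0)\le0$ and $\Psi(\cdot,s_0)=b^4-q^4$.

Let $M$ be large. Choose a connected open set $\Omega'\Subset\Omega$ meeting $\omega$, with $|\Omega\setminus\Omega'|\le M^{-3}$. Choose $\vartheta\in C_c^\infty(\Omega;[0,1])$ equal to one near $\overline{\Omega'}$. For small $\ell>0$ and $0\le t\le s_0\ell^4$, define the real function

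$$\hat\varphi:=M\sum_\nu\Psi_\nu(t/\ell^4)\big(\vartheta+4it\ell^{-3}|\nu|^2\nu\cdot\nabla\vartheta\big)e^{i\nu\cdot x/\ell}.$$

In the rest of this step, constants may depend on $M$. We have $\nabla^j\hat\varphi=O(\ell^{-j})$. Also $\hat\varphi_t+\Delta^2\hat\varphi=O(\ell^{-2})$, since the terms of order $\ell^{-4}$ and $\ell^{-3}$ cancel.

By (6.1), $(\hat\varphi(0),\sigma_\Omega)\in\mathcal A_0(z)$. Let $(\varphi,\sigma)$ be the uncontrolled solution starting there, and put $e:=\varphi-\hat\varphi$. By (H2), $|F''(\varphi)-F''(\hat\varphi)|\le C(1+|\varphi|)|e|$. Hence

$$\begin{aligned}\int e\,\Delta F'(\varphi)&=\int e\,\Delta F'(\hat\varphi)-\int F''(\varphi)|\nabla e|^2-\int(F''(\varphi)-F''(\hat\varphi))\nabla\hat\varphi\cdot\nabla e\\&\le C\ell^{-2}(\|e\|+\|e\|^2)+C\|\nabla e\|^2.\end{aligned}$$

Together with (2.3), this shows that $y:=\|e\|^2+\|\sigma-e^{t\Delta}\sigma_\Omega\|^2$ satisfies

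$$y'+\|\Delta e\|^2\le C\ell^{-4}y+C,\qquad y(0)=0.$$

Thus $\sup y+\int_0^{s_0\ell^4}\|\Delta e\|^2\le C\ell^4$. At some time in $((s_0-\ell)\ell^4,s_0\ell^4)$, we have $\|\Delta e\|^2\le C/\ell$, and so $\|e\|_\infty\le C\ell^{1/8}$ by (1.5).

Write $q_\ell:=q(\cdot/\ell)$. For sufficiently small $\ell=\ell(M)\le1/M$, we have found $(\varphi^M,\sigma^M)\in\mathcal A_{s_0\ell^4}(z)$ with

$$\|\varphi^M-M\vartheta(b^4-q_\ell^4)\|_\infty\le1,\qquad\|\sigma^M-\sigma_\Omega\|\le1/M.$$

*Third step: selection of the target.* Let $\Omega_\ell$ be the interior of the union of those closed cubes of the grid $\pi\ell\mathbb Z^3$ that meet $\Omega'$. Any two of these cubes are joined by a chain of such cubes with common faces. For small $\ell$, $\vartheta=1$ on $\Omega_\ell$. Put $b_\pm:=(b^4\pm4/M)^{1/4}\in(0,1)$ and

$$D_0:=\Omega_\ell\cap\{|q_\ell|<b_-\},\qquad D_\pm:=\Omega_\ell\cap\{\pm q_\ell>b_+\}.$$

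In each cube, use the coordinates $\cos(x_i/\ell)\in[-1,1]$. In these coordinates, each of the three defining conditions describes a convex set that meets the interior of all six faces. Hence $D_0$, $D_+$ and $D_-$ are connected. For small $\ell$, each of them meets $\omega$.

We have $\varphi^M\ge3$ in $D_0$ and $\varphi^M\le-3$ in $D_\pm$. The rest of $\Omega_\ell$ has measure $O(1/M)$, and $|\varphi^M|\le5$ there. Outside $\Omega_\ell$, we have $|\varphi^M|\le CM$. Thus the $L^2$ norm of $\varphi^M$ outside the three sets is $O(M^{-1/2})$.

Let $c_+$ and $c_-$ be the volume fractions of $\{|q|<b/2\}$ and $\{|q|>1\}$ in a period cell. Put

$$\psi_M:=c_+^{-1}\varphi_\Omega^+\mathbf 1_{\{|q_\ell|<b/2\}}-c_-^{-1}\varphi_\Omega^-\mathbf 1_{\{|q_\ell|>1\}}.$$

These functions are uniformly bounded, and $\psi_M\rightharpoonup\varphi_\Omega$ in $H$ as $M\to\infty$. For large $M$, the quotient $\psi_M/\varphi^M$ lies in $[0,1]$ on each $D_i$. Approximate it in $L^2(D_i)$ by functions $\theta_i$ with values in $[0,1]$ and $1-\theta_i\in C_c^\infty(D_i)$.

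Apply Corollary 5.2 successively on the three disjoint sets. We obtain

$$(\tilde\varphi^M,\sigma^M)\in\mathcal A_{s_0\ell^4}(z),\qquad\|\tilde\varphi^M-\psi_M\|\le CM^{-1/2}.$$

Let $M\to\infty$. By Lemma 4.1, $(\varphi_\Omega,\sigma_\Omega)\in\mathcal A_\tau(z)$ for every $\tau>0$. ∎

**Controllability and tracking.** We return to the original variable $\varphi$ and to the system with one control.

**Theorem 6.2.** *Assume (H1)–(H3). Let $\omega\subset\Omega$ be nonempty and open, let $T>0$, and let $(\varphi_0,\sigma_0)\in\mathcal X$. Denote by $(\varphi^\circ,\sigma^\circ)$ the solution of (1.1)–(1.3) for $u=0$.*

(i) *If $P(\varphi^\circ)\equiv0$ in $Q$, then $\varphi=\varphi^\circ$ for every $u\in L^2(Q)$.*

(ii) *Otherwise, for every $(\varphi_\Omega,\sigma_\Omega)\in\mathcal X$ and $\varepsilon>0$ there is $u\in C_c^\infty(\omega\times(0,T))$ such that*

$$\|\varphi(T)-\varphi_\Omega\|_{H^2(\Omega)}+\|\sigma(T)-\sigma_\Omega\|<\varepsilon.\tag{6.2}$$

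*In particular, (ii) applies whenever $|\varphi_0|<1$ at some point of $\Omega$.*

**Proof:** (i) If $y_t-\Delta y=u$ and $y(0)=0$, then $(\varphi^\circ,\sigma^\circ+y)$ is the solution.

(ii) We may assume that $\omega$ is a ball. Wait until a time $t_0<T$ at which $P(\varphi^\circ(t_0))\not\equiv0$, and apply Lemma 3.2 on $(t_0,T)$. At some time $t_1<T$ we reach a state $z$ with $P(\varphi(t_1))\not\equiv0$ in $\omega$. Put $T':=T-t_1$.

The constant state $z_c:=(c,F'(c))$ is an equilibrium. By Proposition 6.1, some controls steer (2.1) from $z_c$ to within $\varepsilon/4$ of the target in a time $\tau_2\le T'/2$. By continuous dependence, the same controls give an error below $\varepsilon/2$ on a neighborhood $\mathcal N$ of $z_c$.

Uncontrolled solutions starting sufficiently near $z_c$ remain in $\mathcal N$ for a time $T'$. By Proposition 6.1, such a starting point can be reached from $z$ in a time $\tau_1\le T'/2$. Insert a pause of length $T'-\tau_1-\tau_2$ between the two stages. The resulting solution of (2.1) is $\varepsilon/2$-close to the target at time $T$.

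Proposition 3.1, applied on $(t_1,T)$, removes $f$. By density and Lemma 2.1, $u$ may be taken in $C_c^\infty(\omega\times(0,T))$. ∎

**Theorem 6.3.** *Assume only (H1), and let $(\varphi_0,\sigma_0),(\varphi_\Omega,\sigma_\Omega)\in\mathcal X$ with $P(\varphi_0)\not\equiv0$. Let $\varphi_Q\in C^0([0,T];H)$ satisfy $\varphi_Q(0)=\varphi_0$ and $\varphi_Q(T)=\varphi_\Omega$. Then for every $\varepsilon>0$ there is $u\in C_c^\infty(Q)$ for which the solution of (1.1)–(1.3) exists on $[0,T]$ and satisfies (6.2) and*

$$\max_{0\le t\le T}\|\varphi(t)-\varphi_Q(t)\|<\varepsilon.$$

**Proof:** Choose any pair $(\bar\varphi,\bar\sigma)$ in the class (2.2) that has the given initial values and satisfies both inequalities with $\varepsilon/2$. It solves (2.1) if $\bar f,\bar u\in L^2(Q)$ are defined as the residuals. Apply Proposition 3.1 with $\omega=\Omega$, and approximate the control by a test function. ∎

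**Corollary 6.4.** (i) *Let $\varphi_Q\in L^2(Q)$ and $\varphi_\Omega\in H$. Assume either the hypotheses of Theorem 6.2(ii) with $\beta_Q=0$, or (H1) with $\omega=\Omega$ and $P(\varphi_0)\not\equiv0$. Consider the infimum of (1.4) over the solutions on $[0,T]$ whose controls are supported in $\omega$ and satisfy $|u|\le M$. It tends to zero as $\beta_u\to0$ and $M\to\infty$.*

(ii) *In the situation of Theorem 6.2(ii), let $F(s)=\frac14(s^2-1)^2$. For every $\varepsilon>0$ there is $u\in C_c^\infty(\omega\times(0,T))$ such that, with no treatment after time $T$,*

$$\sup_{t\ge T}\big(\|\varphi(t)+1\|_V+\|\sigma(t)\|\big)<\varepsilon.$$

**Proof:** (i) By the two theorems and density, the tracking terms can be made arbitrarily small with a fixed bounded control.

(ii) We use the Lyapunov stability of the healthy state, as suggested in [3]. For $u=0$, testing by $\mu$ and $\sigma$ shows that the energy

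$$\int_\Omega\Big(\frac12|\nabla\varphi|^2+F(\varphi)+\frac12\sigma^2\Big)$$

is nonincreasing. Theorem 6.2 with the target $(-1,0)$ makes it arbitrarily small at time $T$. A state of small energy is close in $V\times H$ to $(-1,0)$ or to $(1,0)$. By continuity, the solution stays near the former. ∎

**Remark 1.** The authors of [6] note that tracking in $L^\infty$ would be preferable in practice. Theorem 6.3 fails for that norm. Suppose that a smooth $\varphi_Q$ takes values in the interior of $\{P=0\}$ on an open subset of $Q$. If it is a uniform limit of states, then it must solve the homogeneous Cahn–Hilliard equation on that subset. The final approximation (6.2), by contrast, is uniform in $\overline\Omega$.

**Remark 2.** Theorem 6.3 covers the merely Lipschitz functions $P(s)=p_0(1-s^2)_+$ and $P(s)=p_0(1+s)_+$. We do not know whether Theorem 6.2 holds for them. Our proof gives no bound on the cost of the controls and does not describe the reachable set under fixed box constraints.

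## References

[1] G. Allaire, A. Piatnitski, Homogenization of nonlinear reaction-diffusion equation with a large reaction term, *Ann. Univ. Ferrara* 56 (2010).

[2] N. Carreño, E. Cerpa, Local controllability of the stabilized Kuramoto–Sivashinsky system by a single control acting on the heat equation, *J. Math. Pures Appl.* 106 (2016).

[3] C. Cavaterra, E. Rocca, H. Wu, Long-time dynamics and optimal control of a diffuse interface model for tumor growth, arXiv:1901.07500.

[4] P. Colli, G. Gilardi, D. Hilhorst, On a Cahn–Hilliard type phase field system related to tumor growth, *Discrete Contin. Dyn. Syst.* 35 (2015).

[5] P. Colli, G. Gilardi, G. Marinoschi, E. Rocca, Sliding mode control for a phase field system related to tumor growth, arXiv:1706.03564.

[6] P. Colli, G. Gilardi, E. Rocca, J. Sprekels, Optimal distributed control of a diffuse interface model of tumor growth, *Nonlinearity* 30 (2017), arXiv:1601.04567.

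[7] J.-M. Coron, *Control and Nonlinearity*, American Mathematical Society, 2007.

[8] J.-M. Coron, J. I. Díaz, A. Drici, T. Mingazzini, Global null controllability of the 1-dimensional nonlinear slow diffusion equation, *Chin. Ann. Math. Ser. B* 34 (2013).

[9] J. I. Díaz, A. M. Ramos, On the approximate controllability for higher order parabolic nonlinear equations of Cahn–Hilliard type, in *Control and Estimation of Distributed Parameter Systems*, Birkhäuser, 1998.

[10] A. Enciso, M. Á. García-Ferrero, D. Peralta-Salas, Approximation theorems for parabolic equations and movement of local hot spots, *Duke Math. J.* 168 (2019).

[11] I. Fonseca, C. Mantegazza, Second order singular perturbation models for phase transitions, *SIAM J. Math. Anal.* 31 (2000).

[12] S. Frigeri, M. Grasselli, E. Rocca, On a diffuse interface model of tumour growth, *European J. Appl. Math.* 26 (2015).

[13] H. Garcke, K. F. Lam, E. Rocca, Optimal control of treatment time in a diffuse interface model of tumor growth, arXiv:1608.00488.

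[14] M. González-Burgos, R. Pérez-García, Controllability results for some nonlinear coupled parabolic systems by one control force, *Asymptot. Anal.* 46 (2006).

[15] P. Guzmán, Local exact controllability to the trajectories of the Cahn–Hilliard equation, *Appl. Math. Optim.* 82 (2020).

[16] A. Hawkins-Daarud, K. G. van der Zee, J. T. Oden, Numerical simulation of a thermodynamically consistent four-species tumor growth model, *Int. J. Numer. Methods Biomed. Eng.* 28 (2012).

[17] V. Hernández-Santamaría, S. Majumdar, L. de Teresa, Global controllability of the Cahn–Hilliard equation, arXiv:2512.12562.

[18] O. Kavian, L. de Teresa, Unique continuation principle for systems of parabolic equations, *ESAIM Control Optim. Calc. Var.* 16 (2010).

[19] D. Lamberton, Équations d'évolution linéaires associées à des semi-groupes de contractions dans les espaces $L^p$, *J. Funct. Anal.* 72 (1987).

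[20] S. M. Meerkov, Principle of vibrational control: theory and applications, *IEEE Trans. Automat. Control* 25 (1980).

[21] J. Simon, Compact sets in the space $L^p(0,T;B)$, *Ann. Mat. Pura Appl.* 146 (1987).

[22] H. B. Stewart, Generation of analytic semigroups by strongly elliptic operators under general boundary conditions, *Trans. Amer. Math. Soc.* 259 (1980).
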